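\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\xv}{\boldsymbol x}
\newcommand{\bv}{\boldsymbol b}
\newcommand{\gv}{\boldsymbol g}
\newcommand{\uv}{\boldsymbol u}
\newcommand{\Zv}{\boldsymbol Z}
\newcommand{\lv}{\boldsymbol\lambda}
\newcommand{\tv}{\boldsymbol\theta}
\newcommand{\OPTD}{\mathrm{OPT}_{\mathcal D}}
\newcommand{\OPTS}{\mathrm{OPT}^{\star}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathfrak R_T}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

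\title{Fast Rates Under Adversarial Resource Constraints:\\ Regret Is the Square Root of the Spending Plan's Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online resource allocation in which an adversary chooses the distribution of each request and the learner is given a \emph{spending plan}. Stradi et al.\ (2025) obtain $\widetilde O(\sqrt T)$ regret against the best dynamic baseline that follows the plan. We determine how far this can be improved under dual quadratic growth, the kind of condition that gives logarithmic regret on i.i.d.\ inputs. The answer depends on the \emph{gap} $G$ of the plan, which is the value the baseline loses by following it. For every plan bounded away from $0$ and $1$, the minimax expected regret is
\[
\Theta\Big(\log T+\sqrt{G\log(eT/G)}\Big).
\]
We also find the tight dependence on the growth constant. The lower bound uses an oblivious adversary whose hidden clearing price drifts as a martingale. It shows that curvature alone cannot improve on $\sqrt T$. The upper bound is attained by one first-order algorithm that knows neither the gap nor the growth constant. Finally, against the optimum that ignores the plan, the minimax regret is $G$ plus a term of the order above.
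\end{abstract}

\section{Introduction}
In \emph{online resource allocation} (ORA), a learner holds budgets for $m$ resources and serves $T$ requests. In round $t$ it sees a reward function $f_t$ and a cost function $c_t$, and then makes an irrevocable decision. For i.i.d.\ requests the worst-case regret has order $\sqrt T$. It drops to $\log T$ when demand responds to prices in a sufficiently regular way \cite{LY,Bray,Lyu}. For adversarial requests the regret is linear \cite{BG}.

Stradi, Castiglioni, Marchesi, Gatti and Kroer \cite{Stradi} avoid this impossibility with a \emph{spending plan}, which prescribes the expected expenditure of every round. They let the request distributions change arbitrarily and prove $\widetilde O(\sqrt T/\rmin)$ regret against the best dynamic solution that obeys the plan, where $\rmin$ is the smallest entry of the plan. A plan therefore restores the \emph{slow} i.i.d.\ rate. We ask whether it also restores the \emph{fast} one.

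Their bound does not depend on whether the plan suits the requests. This seems natural, because the baseline suffers from the same plan. One might even expect a bad plan to make the baseline easier to beat. We show that on regular instances the opposite holds: the worse the plan, the harder it is to match.

\paragraph{Contributions}
Let $G$ bound the value lost by following the plan, and let $\kappa$ be the quadratic growth constant of the per-round dual functions. Both are defined in Section~\ref{sec:prel}. For $T^{-1/2}\le\kappa\le1$ and $0\le G\le\kappa T$, set
\begin{equation}\label{eq:psi}
\Psi(T,\kappa,G)\coloneqq\frac{\ln(e\kappa^2T)}{\kappa}+\sqrt{\frac G\kappa\,\ln\frac{e\kappa T}{G}},
\end{equation}
where the second term is $0$ when $G=0$.

Our main result is a regret lower bound of order $\Psi$ for every plan bounded away from $0$ and $1$ (Theorem~\ref{thm:lower}). We then give a dual algorithm with regret of order $\Psi$ for all $\kappa$ and $G$ at once (Theorem~\ref{thm:upper}). For fixed $\kappa$, the optimal rate is thus
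\begin{itemize}
\item $\log T$ when the plan is optimal, however the distributions change;
\item $\sqrt{T^a\log T}$ when $G=T^a$ with $0<a<1$;
\item $\sqrt T$ when $G$ is linear in $T$.
\end{itemize}
The algorithm rests on a regret minimizer whose regret against \emph{every} comparator is controlled by the empirical variance of \emph{its own} iterates (Lemma~\ref{lem:olo}). Last, we show that the minimax regret against the optimum that ignores the plan is $G+\Theta(\Psi)$ (Theorem~\ref{thm:star}).

Our results concern expected regret in ORA. They are tight in $T$, $\kappa$ and $G$. We do not optimize the dependence on $m$ or $\rmin$.

\paragraph{Comparison with \cite{Stradi,Brav26,Xu}}
The bound of \cite{Stradi} needs no regularity and stays at $\widetilde O(\sqrt T)$ for every gap. Our algorithm keeps an $O(\sqrt T)$ bound on all instances and improves it on regular ones whenever $G=o(T)$.

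Braverman et al.\ \cite{Brav26} obtain the tight rate $D\sqrt{\log F}$ in fractional ORA against $F$ observed experts whose realized cumulative spending stays within $D$ of a plan. Our baseline is not observed. It follows the plan only in expectation, so its $D$ is typically of order $\sqrt T$.

Xu et al.\ \cite{Xu} obtain $O(\log^2T)$ regret for nonstationary online linear programs, given one sample from each true distribution. Our learner has no samples, and its plan may be wrong. To our knowledge, neither the upper nor the lower bound in terms of $G$ was known. Appendix~\ref{app:related} discusses other work and the origin of the techniques we use.

\section{Preliminaries}\label{sec:prel}
We use the ORA model of \cite{Stradi}. There are $T$ rounds, a strategy set $\X$, and $m$ resources with budget $B$ each. In round $t$ the adversary picks a distribution. A pair $f_t:\X\to[0,1]$, $c_t:\X\to[0,1]^m$ is drawn from it, with means $\bar f_t,\bar c_t$. The learner sees the pair, plays $\xv_t\in\X$, earns $f_t(\xv_t)$ and pays $c_t(\xv_t)$. A void action $\xv^\varnothing$ always has zero reward and cost. The learner must keep $\sum_tc_t(\xv_t)[i]\le B$ for all $i$ on every sample path.\footnote{Letting the learner keep the reward of a final round that overdraws a budget changes the regret by at most $1$. As in \cite{Stradi}, we assume that Lagrangian maximizers exist.} Our lower bound uses oblivious adversaries, and our upper bound allows adaptive ones.

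The learner knows a spending plan $\bv_1,\dots,\bv_T\in[0,1]^m$ with $\sum_t\bv_t[i]=B$ for all $i$. We write
\[
\rmin\coloneqq\min_{t,i}\bv_t[i],\qquad r\coloneqq\min_{t,i}\min\{\bv_t[i],1-\bv_t[i]\},\qquad \Lambda\coloneqq2/\rmin,
\]
and assume $\rmin>0$. Norms are Euclidean unless marked, and $O(\cdot)$ in formal statements and proofs hides only absolute constants.

For $\bv\ge0$, let $V_t(\bv)$ be the supremum of $\E_{\xv\sim\xi}\bar f_t(\xv)$ over mixtures $\xi$ with $\E_{\xv\sim\xi}\bar c_t(\xv)\le\bv$. The dynamic baseline of \cite{Stradi}, the optimum that ignores the plan, and the \emph{gap} of the plan are
\[
\OPTD\coloneqq\sum_{t=1}^TV_t(\bv_t),\qquad
\OPTS\coloneqq\sup_{\bv'_t\ge0,\ \sum_t\bv'_t\le B\one}\ \sum_{t=1}^TV_t(\bv'_t),\qquad
\Gap\coloneqq\OPTS-\OPTD .
\]

\paragraph{Performance Metrics}
The dynamic regret is $\Reg\coloneqq\OPTD-\sum_tf_t(\xv_t)$. We study $\E[\Reg]$, since the realized reward alone can fluctuate by order $\sqrt T$.

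\paragraph{Regular Instances}
For $\lv\ge0$, the dual function of round $t$ and its excess are
\[
d_t(\lv)\coloneqq\sup_{\xv\in\X}\big[\bar f_t(\xv)+\ip{\lv}{\bv_t-\bar c_t(\xv)}\big],\qquad D_t(\lv)\coloneqq d_t(\lv)-V_t(\bv_t).
\]
By duality (Lemma~\ref{lem:dual}), $D_t\ge0$, and there are \emph{clearing prices} $\tv_t$ and a \emph{global price} $\tv$ in $[0,\Lambda]^m$ with
\begin{equation}\label{eq:gap}
D_t(\tv_t)=0,\qquad \Gap=\min_{\lv\ge0}\sum_{t=1}^TD_t(\lv)=\sum_{t=1}^TD_t(\tv).
\end{equation}
Round $t$ is \emph{$\kappa$-regular} if
\[
D_t(\lv)\ge\kappa\|\lv-\tv_t\|^2\qquad\text{for all }\lv\in[0,\Lambda]^m .
\]
An instance is $\kappa$-regular if all its rounds are.

\begin{remark}[On regularity]
This is the quadratic growth condition of the i.i.d.\ literature (see, e.g., \cite{Gao}), imposed round by round. With one resource, it holds when expected consumption falls at a positive rate as the price crosses $\tv_t$. It does not restrict how the distributions change between rounds.
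\end{remark}

\section{Lower Bound}\label{sec:lower}
Fix any plan with $r>0$ and any $0<\kappa\le r^2/4$. The hard instances are multisecretary problems that consume only the first resource. Write $\beta_t\coloneqq\bv_t[1]$.

Request $t$ has a value $v_t\in[0,1]$. A strategy is a threshold $x\in\X=[0,1]$, with
\[
f_t(x)=v_t\one\{v_t>x\},\qquad c_t(x)=(\one\{v_t>x\},0,\dots,0).
\]
The threshold $x=1$ is void. An instance is indexed by a sequence $p\in[0,1]^T$. Given $p$, the values are independent. The value $v_t$ has density $2\kappa$ on $(0,1)$ and two atoms,
\begin{equation}\label{eq:atoms}
\Pr[v_t=1]=\beta_t-2\kappa(1-p_t),\qquad \Pr[v_t=0]=1-\beta_t-2\kappa p_t .
\end{equation}
Both atoms have mass at least $r-2\kappa\ge r/2$.

\subsection{Theoretical Results}
The proofs are in Appendix~\ref{app:lower}. We first identify the clearing prices and the gap.

\begin{lemma}\label{lem:inst}
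For every $p\in[0,1]^T$, the instance is $\kappa$-regular with $\tv_t=(p_t,0,\dots,0)$. Its gap is $\kappa\sum_t(p_t-\bar p)^2$, where $\bar p\coloneqq\frac1T\sum_tp_t$.
\end{lemma}

The baseline accepts request $t$ when $v_t>p_t$. A learner that decides differently has not necessarily lost anything, because it may be moving budget to rounds where it is worth more. Such moves can gain as much as $\Gap$, which is far more than the lower bound we seek. The next lemma removes this gain. Let $y_t\coloneqq c_t(x_t)[1]$ indicate acceptance, and define the \emph{mistake cost}
\[
L_t\coloneqq|v_t-p_t|\cdot\one\big\{y_t\ne\one\{v_t>p_t\}\big\}.
\]

\begin{lemma}\label{lem:mart}
Let $p$ be a $[0,1]$-valued martingale drawn before the first round. Then every learner has $\E[\Reg]\ge\sum_{t=1}^T\E[L_t]$, where the expectations include $p$.
\end{lemma}

It remains to find a martingale that is hard to track and has a small gap. We move it in steps that are too small to detect before the next step occurs. Each step then costs the learner order $1/\kappa$. Late steps affect few rounds and add little to the gap, so we make steps more frequent near the end. This produces the logarithm under the square root.

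\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix a plan with $r>0$, and let $T^{-1/2}\le\kappa\le r^2/4$ and $0\le G\le\kappa T/128$. For every learner, even a randomized one that knows $\kappa$ and $G$, there is an oblivious $\kappa$-regular instance with $\Gap=G$ on which
\[
\E[\Reg]\ge c\,r\,\Psi(T,\kappa,G).
\]
\end{theorem}

Taking $G=\kappa T/128$ shows that regularity alone cannot improve on $\sqrt T$. Taking $\kappa=T^{-1/2}$ and $G=0$ shows that an optimal plan alone cannot either.

\section{A Matching Dual Algorithm}\label{sec:upper}
Algorithm~\ref{alg:main} follows the dual template of \cite{Stradi}: it best responds to a price vector and passes the overspend to a regret minimizer. The new component is the regret minimizer, Algorithm~\ref{alg:olo}, which works on $[0,1]$ with rewards $w\mapsto wg_t$. It uses
\[
h_t\coloneqq\min\{t,T+1-t\},\qquad
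\psi(q;a,h)\coloneqq-a\ln\Big(1-\frac{q^2}{h+a^2}\Big),\qquad
\ell(a)\coloneqq4+\ln\Big(1+\frac T{a^2}\Big).
\]
Given the strength $a_t$, we write $W_t\coloneqq\sqrt{h_t+a_t^2}$ and $\psi_t\coloneqq\psi(\cdot\,;a_t,h_t)$. The derivative $\psi_t'(q)=2a_tq/(W_t^2-q^2)$ is an increasing bijection from $(-W_t,W_t)$ to $\mathbb R$.

\begin{algorithm}[ht]
\caption{Dual Algorithm for ORA}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$, budget $B$, plan $\bv_1,\dots,\bv_T$
\State Start one copy of Algorithm~\ref{alg:olo} for each resource
\For{$t\in[T]$}
\State If some remaining budget is below $1$, play $\xv^\varnothing$ in all remaining rounds and exit
\State $\lv_t[i]\gets\Lambda\cdot(\text{output of copy }i)$ for all $i$
\State Observe $f_t,c_t$ and play $\xv_t\in\arg\max_{\xv}\big[f_t(\xv)-\ip{\lv_t}{c_t(\xv)}\big]$
\State Set $\gv_t\gets c_t(\xv_t)-\bv_t$ and give $\gv_t[i]$ to copy $i$
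\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Centered Barrier Regret Minimizer}\label{alg:olo}
\begin{algorithmic}[1]
\State $\mu_1\gets0$, \ $q_1\gets0$, \ $a_1\gets8$
\For{$t\in[T]$}
\State Set $z_t\gets\psi_t'(q_t)$, output $w_t\gets\mu_t+z_t$, and receive $g_t\in[-1,1]$
\State $\mu_{t+1}\gets\mu_t+z_t/t$ \Comment{the mean of $w_1,\dots,w_t$}
\State $a_{t+1}\gets a_t+z_t^2/(a_t\ell(a_t))$
\State $q_{t+1}\gets$ projection of $q_t+g_t$ onto $I_{t+1}\coloneqq\{q:|q|<W_{t+1},\ \mu_{t+1}+\psi_{t+1}'(q)\in[0,1]\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The price is the mean of past prices plus a correction $z_t$. The correction confines the clipped overspend $q_t$ to a tube of half-width $W_t$, which narrows near the deadline. The strength $a_t$ grows only when large corrections are needed. Each $I_t$ is a closed interval whose endpoints solve quadratic equations, so the dual update takes $O(m)$ operations per round. By induction $w_t,\mu_t\in[0,1]$, and hence $|z_t|\le1$.

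\subsection{Theoretical Results}
The proofs are in Appendix~\ref{app:upper}. Let $H(a)\coloneqq a\ell(a)$ and $C_0\coloneqq2760$.

\begin{lemma}\label{lem:olo}
For every sequence $g_t\in[-1,1]$ and all $\tau\le T$, $u\in[0,1]$, $\theta\in\mathbb R$ and $\alpha\ge16$, Algorithm~\ref{alg:olo} satisfies
\[
\sum_{t=1}^\tau(u-w_t)g_t\le\sqrt{T-\tau}+C_0\Big(H(\alpha)+\frac1\alpha\sum_{t=1}^\tau(w_t-\theta)^2\Big).
\]
\end{lemma}

The center $\theta$ is unrelated to the comparator $u$. This matters because a hard budget forces us to compare with the extreme prices $0$ and $\Lambda$, while the iterates stay near the global price.

\begin{lemma}\label{lem:master}
Let $\tau$ be the number of rounds that Algorithm~\ref{alg:main} completes before it exits. On every instance and for every $\alpha\ge16$,
\[
\E[\Reg]\le m^2\Lambda^2+C_0m\Lambda H(\alpha)+\E\sum_{t=1}^\tau\Big(\frac{C_0}{\Lambda\alpha}\|\lv_t-\tv\|^2-D_t(\lv_t)\Big).
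\]
\end{lemma}

The analysis of \cite{Stradi} in effect discards the term $-D_t(\lv_t)$. Under regularity, this term pays for the distance from $\lv_t$ to $\tv_t$, and the gap bounds the distance from $\tv_t$ to $\tv$.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} never exceeds a budget and has $\E[\Reg]\le O(m\sqrt T/\rmin)$ on every instance. If the instance is $\kappa$-regular and $\Gap\le G$, with $T^{-1/2}\le\kappa\le1$ and $0\le G\le\kappa T$, then
\[
\E[\Reg]\le O\Big(\frac m{\rmin}\,\Psi(T,\kappa,G)+\frac{m^2}{\rmin^2}\Big).
\]
\end{theorem}

Since $\rmin\ge r$, $\Psi\ge1$, and dividing $G$ by $128$ changes $\Psi$ by at most a constant factor, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the minimax rate.

\begin{corollary}\label{cor:minimax}
Fix a plan with $r>0$, and let $T^{-1/2}\le\kappa\le r^2/4$ and $0\le G\le\kappa T$. The minimax expected regret over $\kappa$-regular instances with $\Gap\le G$ is $\Theta(\Psi(T,\kappa,G))$, with constants that depend only on $m$ and $r$.
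\end{corollary}

For smaller $\kappa$ or larger $G$ the class only grows, so the rate stays at $\Theta(\sqrt T)$.

\section{Extensions}
\subsection{Baselines That Ignore the Spending Plan}
One may suspect that the square root is an artifact of measuring regret against $\OPTD$. The next result shows that it is also the second-order loss against $\OPTS$.

\begin{theorem}\label{thm:star}
Under the conditions of Theorem~\ref{thm:lower}, the minimax value of $\E[\OPTS-\sum_tf_t(\xv_t)]$ over $\kappa$-regular instances with $\Gap\le G$ is
\[
G+\Theta\big(\Psi(T,\kappa,G)\big),
\]
with constants that depend only on $m$ and $r$.
\end{theorem}
\begin{proof}
The quantity equals $\E[\Gap+\Reg]$. Theorem~\ref{thm:upper} gives the upper bound. The instance of Theorem~\ref{thm:lower} has gap exactly $G$, which gives the lower bound.
\end{proof}

The deviating baselines of \cite[Section~5.2]{Stradi} respect the total budget, so their value is at most $\OPTS$. The upper bound therefore applies to them, whatever the size of the deviations.

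\subsection{Dealing with Irregular Rounds}
The algorithm needs no change when regularity fails in some unknown rounds.

\begin{corollary}\label{cor:irregular}
Let $T^{-1/2}\le\kappa\le1$. Suppose that $\Gap\le G$ and that all but $k$ rounds are $\kappa$-regular. Then the second bound of Theorem~\ref{thm:upper} holds with $G'\coloneqq G+\kappa km\Lambda^2/2$ in place of $G$, provided $G'\le\kappa T$.
\end{corollary}

For fixed $m$, $\rmin$ and $\kappa$, the irregular rounds thus add order $\sqrt{k\log T}$ to the bound.

\begin{thebibliography}{99}\small
\bibitem{ACG} P.~Auer, N.~Cesa-Bianchi, C.~Gentile. Adaptive and self-confident on-line learning algorithms. \emph{JCSS}, 2002.
\bibitem{BG} S.~Balseiro, Y.~Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science}, 2019.
\bibitem{BKM} S.~Balseiro, R.~Kumar, V.~Mirrokni, B.~Sivan, D.~Wang. Robust budget pacing with a single sample. \emph{ICML}, 2023.
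\bibitem{Brav25} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, E.~Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
\bibitem{Brav26} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, E.~Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
\bibitem{Bray} R.~Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. \emph{Operations Research}, 2025.
\bibitem{BSS} D.~Brown, J.~Smith, P.~Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 2010.
\bibitem{CO} A.~Cutkosky, F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{EK} T.~van Erven, W.~Koolen. MetaGrad: Multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{FJW} Y.~Feng, J.~Jiang, Y.~Wang. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114, 2026.
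\bibitem{Gai} J.~Gaitonde, Y.~Li, B.~Light, B.~Lucier, A.~Slivkins. Budget pacing in repeated auctions: Regret and efficiency without convergence. \emph{ITCS}, 2023.
\bibitem{Gao} W.~Gao, D.~Ge, C.~Sun, C.~Xue, Y.~Ye. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.
\bibitem{GSW} R.~Ghuge, S.~Singla, Y.~Wang. Single-sample and robust online resource allocation. arXiv:2505.02963, 2025.
\bibitem{Ito} S.~Ito. On optimal robustness to adversarial corruption in online decision problems. \emph{NeurIPS}, 2021.
\bibitem{JLZ} J.~Jiang, X.~Li, J.~Zhang. Online stochastic optimization with Wasserstein-based nonstationarity. \emph{Management Science}, 2025.
\bibitem{LZ} M.~Li, J.~Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.
\bibitem{LY} X.~Li, Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 2022.
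\bibitem{Lyu} J.~Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.
\bibitem{MS} S.~Masoudian, Y.~Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. \emph{COLT}, 2021.
\bibitem{Stradi} F.~E.~Stradi, M.~Castiglioni, A.~Marchesi, N.~Gatti, C.~Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! \emph{NeurIPS}, 2025. arXiv:2506.13244.
\bibitem{WJ} Y.~Wang, J.~Jiang. Adaptive bidding policies for first-price auctions with budget constraints under non-stationarity. arXiv:2604.03103, 2026.
\bibitem{Xu} H.~Xu, O.~Shen, P.~Glynn, Y.~Ye, P.~Jaillet. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673, 2026.
\bibitem{ZS} J.~Zimmert, Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
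\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:related} covers related work. Appendix~\ref{app:lower} proves the lower bound, Appendix~\ref{app:upper} analyzes the algorithm, and Appendix~\ref{app:tech} proves the duality facts.

\section{Related Works}\label{app:related}
\paragraph{Spending Plans}
Several papers build target expenditures from prior data and track them with dual prices \cite{JLZ,BKM,GSW}. Wang and Jiang \cite{WJ} study a plan baseline in first-price auctions. Gaitonde et al.\ \cite{Gai} compete with the pacing multipliers that spend the per-round budget in expectation, and their regret depends on the path length of those multipliers. Braverman et al.\ \cite{Brav25,Brav26} measure how far the baseline's \emph{spending} is from the plan. Our parameter measures how far the plan's \emph{value} is from optimal.

\paragraph{Fast Rates}
Logarithmic upper and lower bounds for i.i.d.\ continuous requests appear in \cite{LY,Bray}. First-order methods are studied in \cite{Gao,Lyu}, and the latter attains logarithmic regret under nondegeneracy. We therefore do not claim the $\log T$ rate for i.i.d.\ inputs as new. Its lower bound is included below to obtain the dependence on $\kappa$ for an arbitrary plan. Fast rates for nonstationary requests are known given samples or accurate forecasts of the request distributions \cite{Xu,FJW,LZ}.

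\paragraph{Techniques}
Unbiased random walks of observed rewards give the lower bound of \cite{Brav25}, where the baseline moves budget within windows. Our walk is hidden, and our baseline moves no budget in expectation. The random multiplier in Lemma~\ref{lem:mart} is in the spirit of information relaxation \cite{BSS}. Li and Ye \cite{LY} relate regret to price estimation, and our testing step is the classical method of Le Cam and Assouad.

For the algorithm, pricing by a convex potential of the deviation from a plan appears in \cite{GSW}, and the scale $h_t$ appears in \cite{LZ}. Centering at an average of past iterates is used in \cite{CO}, and tuning from observed quantities goes back to \cite{ACG}. The second-order bounds of \cite{EK,CO} are centered at the comparator, unlike Lemma~\ref{lem:olo}. The last step of our upper bound resembles the self-bounding analysis of corrupted bandits, where rates of a similar form occur \cite{ZS,MS,Ito}.

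\section{Omitted Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:inst}]
The best threshold at price $\lv$ is $\min\{\lv[1],1\}$. Hence
\[
d_t(\lv)=\phi_t(\lv[1])+\sum_{i>1}\lv[i]\bv_t[i],\qquad \phi_t(\lambda)\coloneqq\E(v_t-\lambda)_++\lambda\beta_t .
\]
By \eqref{eq:atoms}, $\phi_t'(\lambda)=\beta_t-\Pr[v_t>\lambda]$ equals $2\kappa(\lambda-p_t)$ on $(0,1)$ and $\beta_t$ on $(1,\infty)$. So $(p_t,0,\dots,0)$ minimizes $d_t$, and $\phi_t(\lambda)-\phi_t(p_t)=\kappa(\lambda-p_t)^2$ on $[0,1]$.

Since $\Lambda\le2/r$, every entry of the plan is at least $r\ge2\kappa\Lambda$. Thus $\phi_t'(\lambda)\ge2\kappa(\lambda-p_t)$ on $(1,\Lambda]$, and $\lv[i]\bv_t[i]\ge\kappa\lv[i]^2$ for $\lv[i]\in[0,\Lambda]$. This proves regularity.

Finally, $\sum_tD_t$ is minimized at $(\bar p,0,\dots,0)$, and \eqref{eq:gap} gives the gap.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
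The budget constraint gives $\sum_t(\beta_t-y_t)\ge0$ on every path. The decision $y_t$ depends only on $v_1,\dots,v_t$ and the learner's coins. It is therefore independent of $p_T$ given $p_1,\dots,p_t$. By the martingale property,
\[
0\le\E\Big[p_T\sum_t(\beta_t-y_t)\Big]=\sum_t\E\big[p_t(\beta_t-y_t)\big].
\]
Hence the learner's expected reward satisfies
\[
\sum_t\E[v_ty_t]\le\sum_t\E\big[(v_t-p_t)y_t+p_t\beta_t\big].
\]
By Lemma~\ref{lem:inst}, $\E[\OPTD]=\sum_t\E[(v_t-p_t)_++p_t\beta_t]$. Subtracting proves the lemma, because $(v_t-p_t)_+-(v_t-p_t)y_t=L_t$.
\end{proof}

The next lemma bounds the cost of one undetected step. Let $\nu\coloneqq r/128\le1/256$.

\begin{lemma}\label{lem:test}
Let $1\le n\le t$. Consider two deterministic sequences in $[0,1]^t$ that agree up to round $t-n$. In the next $n$ rounds, one equals $\zeta+\delta$ and the other equals $\zeta-\delta$, where $\delta>0$ and $\delta^2\le\nu/(\kappa^2n)$. If each is used with probability $1/2$, every learner has $\E[L_t]\ge\kappa\delta^2/4$.
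\end{lemma}
\begin{proof}
In a round where the sequences differ, the two laws of the value differ only in the two atoms, by $4\kappa\delta$ each. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most
\[
2\cdot\frac{(4\kappa\delta)^2}{r/2}=\frac{64\kappa^2\delta^2}r\le\frac1{2n}.
\]
By Pinsker's inequality, the two laws of $(v_1,\dots,v_{t-1})$ are within total variation distance $1/2$.

Fix $v\in(\zeta-\delta/2,\zeta+\delta/2)$. When $v_t=v$, accepting is a mistake under the first sequence and rejecting is a mistake under the second. The average probability of a mistake is thus at least $(1-1/2)/2=1/4$, and a mistake costs at least $\delta/2$. Under both sequences, $v_t$ is independent of the past and has density $2\kappa$ on this interval. Hence $\E[L_t]\ge2\kappa\delta\cdot\frac14\cdot\frac\delta2$.
\end{proof}

One more step of the martingale makes the gap exactly $G$.

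\begin{lemma}\label{lem:topup}
Let $1\le T_0<T$ with $\min\{T_0,T-T_0\}\ge32G/\kappa$, and let $p_1,\dots,p_{T_0}$ be a martingale in $[1/4,3/4]$. Suppose that keeping the price at $p_{T_0}$ until round $T$ always gives gap at most $G$. Then the martingale has a $[0,1]$-valued martingale extension to $T$ rounds whose gap is always exactly $G$.
\end{lemma}
\begin{proof}
Let $\Gamma(s)$ be the gap when all prices after round $T_0$ equal $s$. By Lemma~\ref{lem:inst}, $\Gamma$ is a strictly convex quadratic, and $\Gamma(p_{T_0})\le G$ by assumption.

Let $s\in\{0,1\}$. Form $\min\{T_0,T-T_0\}$ disjoint pairs, each with one round up to $T_0$ and one after. The two prices in a pair differ by at least $1/4$, so the pair contributes at least $\kappa/32$ to the gap. Thus $\Gamma(0),\Gamma(1)\ge G$.

Hence there are $0\le s^-\le p_{T_0}\le s^+\le1$ with $\Gamma(s^\pm)=G$. Choose $s\in\{s^-,s^+\}$ at random with mean $p_{T_0}$.
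\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct one martingale for each term of $\Psi$. Each has gap $G$ on every path, so a lower bound on the average regret yields a deterministic instance as claimed.

\paragraph{The first term.}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs and $T_0\coloneqq\lceil T/2\rceil$. For $t\le T_0$ set
\[
p_t\coloneqq\frac12+\sum_{k\ge1}\sigma_k2^{-k-2}\in[1/4,3/4].
\]
A constant price has gap $0$, and $\min\{T_0,T-T_0\}\ge T/4\ge32G/\kappa$. So Lemma~\ref{lem:topup} completes the martingale.

Fix $t\le T_0$, and take the least $k\ge1$ such that $\delta\coloneqq2^{-k-2}$ satisfies $\delta^2\le\nu/(\kappa^2t)$. Then
\[
\delta^2\ge\min\Big\{\frac1{64},\frac{\nu}{4\kappa^2t}\Big\}\ge\frac{\nu}{4(1+\kappa^2(t-1))}.
\]
Condition on all signs except $\sigma_k$ and apply Lemma~\ref{lem:test} with $n=t$. Together with Lemma~\ref{lem:mart}, this gives
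\begin{equation}\label{eq:first}
\E[\Reg]\ge\frac{\kappa\nu}{16}\sum_{t=1}^{T_0}\frac1{1+\kappa^2(t-1)}\ge\frac{\nu}{16\kappa}\ln\Big(1+\frac{\kappa^2T}2\Big).
\end{equation}
Since $\kappa^2T\ge1$, this is at least an absolute constant times $r\ln(e\kappa^2T)/\kappa$.

\paragraph{The second term.}
Assume $G>0$ and set
\[
J\coloneqq\Big\lfloor\log_2\frac{\kappa T}{64G}\Big\rfloor\ge1,\qquad M\coloneqq\Big\lfloor\sqrt{\kappa G/J}\Big\rfloor .
\]
As $\log_2(\kappa T/G)<J+7$, we have $\ln(e\kappa T/G)\le7J$.

Suppose first that $M=0$. Put $g=\kappa G$ and $N=\kappa^2T$, so that the second term of $\Psi$ is $\kappa^{-1}\sqrt{g\ln(eN/g)}$. If $g\ge1$, then $g<J\le\log_2N\le2\ln(eN)$ and $\ln(eN/g)\le\ln(eN)$. If $g<1$, then $g\ln(eN/g)\le\ln(eN)$, because the left side increases on $(0,N]$. In both cases the second term is at most $\sqrt2$ times the first, and \eqref{eq:first} suffices.

Now suppose $M\ge1$, and let $n\coloneqq\lfloor T/(M2^J)\rfloor$. We have $T/(M2^J)\ge64G/(\kappa M)\ge64M/\kappa^2\ge1$, so
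\begin{equation}\label{eq:n}
n\ge\frac{32G}{\kappa M}\ge\frac{32M}{\kappa^2}.
\end{equation}
For $j=0,\dots,J-1$, split the rounds in $(T-2^{j+1}Mn,\ T-2^jMn]$ into $M$ blocks of length $2^jn$. Number the $MJ$ blocks in time order. Let block $k$ start at round $t_k$ and have length $n_k$, and set $\delta_k\coloneqq\sqrt{\nu/(\kappa^2n_k)}$. Since $T-t_k+1\le2Mn_k$, \eqref{eq:n} and the choice of $M$ give
\begin{align*}
\Sigma_1&\coloneqq\sum_k\delta_k^2\le\frac{2M\nu}{\kappa^2n}\le\frac\nu{16},\\
\Sigma_2&\coloneqq\sum_k\delta_k^2(T-t_k+1)\le\frac{2\nu M^2J}{\kappa^2}\le\frac{2\nu G}\kappa .
\end{align*}
With independent uniform signs $\sigma_k$, define the martingales
\[
S_k\coloneqq\sum_{l\le k}\sigma_l\delta_l\in\mathbb R,\qquad
\Zv_k\coloneqq\sum_{l\le k}\sigma_l\delta_l\one_{\{t_l,\dots,T\}}\in\mathbb R^T .
\]
Their final second moments are $\Sigma_1$ and $\Sigma_2$. Call block $k$ \emph{live} if $S_l^2\le4\Sigma_1$ and $\|\Zv_l\|^2\le4\Sigma_2$ for all $l<k$. By Doob's maximal inequality, each block is live with probability at least $1-\frac14-\frac14=\frac12$.

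Let $T_0\coloneqq T-Mn$, and for $t\le T_0$ set
\[
p_t\coloneqq\frac12+\sum_{k\text{ live},\ t_k\le t}\sigma_k\delta_k .
\]
Liveness depends only on earlier signs, so this is a martingale. One increment of $S$ has size at most $\sqrt{\Sigma_1}$, and one increment of $\Zv$ has norm at most $\sqrt{\Sigma_2}$. Hence $|p_t-1/2|\le3\sqrt{\Sigma_1}\le1/4$. If the price is kept constant after $T_0$, the gap is at most
\[
\kappa\sum_{t=1}^T(p_t-1/2)^2\le9\kappa\Sigma_2\le18\nu G\le G .
\]
Moreover $T_0\ge T-T_0=Mn\ge32G/\kappa$. So Lemma~\ref{lem:topup} completes the martingale.

Condition on signs $\sigma_1,\dots,\sigma_{k-1}$ that make block $k$ live. Lemma~\ref{lem:test} applies to each round of the block, so the block has expected mistake cost at least $n_k\kappa\delta_k^2/4=\nu/(4\kappa)$. By Lemma~\ref{lem:mart} and $M\ge\frac12\sqrt{\kappa G/J}$,
\begin{equation}\label{eq:second}
\E[\Reg]\ge\frac{\nu MJ}{8\kappa}\ge\frac\nu{16}\sqrt{\frac{GJ}\kappa}\ge\frac{\nu}{16\sqrt7}\sqrt{\frac G\kappa\ln\frac{e\kappa T}G}.
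\end{equation}
The larger of \eqref{eq:first} and \eqref{eq:second} is at least $c\,r\,\Psi$ for an absolute constant $c>0$.
\end{proof}

\section{Omitted Proofs for the Dual Algorithm}\label{app:upper}
\subsection{Theoretical Guarantees of Algorithm~\ref{alg:olo}}
Define
\[
\Phi_t(q)\coloneqq\mu_tq+\psi_t(q),\qquad \omega_t\coloneqq\frac{z_t^2}{a_t}+\frac{a_t}{W_t^2}.
\]
Since $|z_t|\le1$, $\ell\ge4$ and $a_t\ge8$, we have $0\le a_{t+1}-a_t\le1/(4a_t)\le1/32$. Thus $a_{t+1}^2\le a_t^2+1$, and so $a_t^2\le63+t$. This and the AM--GM inequality give
\begin{equation}\label{eq:basic}
8\le a_t\le W_t,\qquad W_t^2\le65t,\qquad |z_t|/W_t\le\omega_t/2 .
\end{equation}

\begin{lemma}\label{lem:step}
For every $t$, we have $|q_t+g_t|<W_{t+1}$ and
\[
\Phi_{t+1}(q_t+g_t)-\Phi_t(q_t)\le w_tg_t+43\,\omega_t .
\]
\end{lemma}
\begin{proof}
Drop the index $t$, and set
\[
s\coloneqq W^2-q^2,\qquad \tilde q\coloneqq q+g,\qquad \widetilde W^2\coloneqq h_{t+1}+a^2,\qquad \tilde s\coloneqq\widetilde W^2-\tilde q^2 .
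\]

\emph{Distance from the barrier.} If $|q|\le W/2$, then $s\ge\frac34W^2$. Otherwise $|z|=2a|q|/s\le1$ gives $s\ge aW$. In both cases
\[
s\ge\tfrac34aW\ge6W .
\]
Next, $s-\tilde s=2qg+g^2+h_t-h_{t+1}$ and $|h_t-h_{t+1}|\le1$. Therefore
\[
s-\tilde s\le2qg+2,\qquad |s-\tilde s|\le2|q|+2\le3W\le s/2 .
\]
In particular $\tilde s\ge s/2>0$, so $|\tilde q|<\widetilde W\le W_{t+1}$.

\emph{Changing $q$ and $h$.} Apply $-\ln(1-y)\le y+y^2$, valid for $|y|\le1/2$, to $y=(s-\tilde s)/s$:
\begin{align*}
\psi(\tilde q;a,h_{t+1})-\psi(q;a,h_t)
&=a\ln\frac{\widetilde W^2}{W^2}-a\ln(1-y)\\
&\le\frac a{W^2}+zg+\frac{2a}s+\frac{8a(q^2+1)}{s^2}\\
&\le zg+\frac{2z^2}a+\frac{4a}s .
\end{align*}
The last step uses $8aq^2/s^2=2z^2/a$ and $8\le s\le W^2$. By \eqref{eq:basic},
\[
\frac as=\frac a{W^2}+\frac{qz}{2W^2}\le\frac a{W^2}+\frac\omega4 .
\]
So this change is at most $zg+5\omega$.

\emph{Changing $a$.} Widening the tube lowers the logarithm in $\psi$. Replacing $a$ by $a_{t+1}$ therefore adds at most $(a_{t+1}-a)\ln(\widetilde W^2/\tilde s)$. Since $\widetilde W^2\le\frac{65}{64}W^2$ and $\tilde s\ge\frac38aW$,
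\[
\ln\frac{\widetilde W^2}{\tilde s}\le\ln\frac{3W}a\le\ln3+\frac12\ln\Big(1+\frac T{a^2}\Big)\le\ell(a).
\]
By the update rule for $a$, this change is at most $z^2/a\le\omega$.

\emph{The linear part.} We have $\mu_{t+1}\tilde q-\mu_tq=\mu_tg+z\tilde q/t$. By \eqref{eq:basic} and $|\tilde q|\le\frac98W$,
\[
|z\tilde q|/t\le74|z|/W\le37\omega .
\]
Adding the three changes and using $w_t=\mu_t+z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:olo}]
Let $P_t\coloneqq\Phi_t(q_t)-uq_t$ and $A\coloneqq a_{\tau+1}$. The convex function $q\mapsto\Phi_{t+1}(q)-uq$ is minimized where $\Phi_{t+1}'(q)=u$, which is a point of $I_{t+1}$. Projecting onto $I_{t+1}$ therefore does not increase it. By Lemma~\ref{lem:step},
\[
P_{t+1}-P_t\le(w_t-u)g_t+43\,\omega_t .
\]
We have $P_1=0$. Since $\psi\ge0$ and $h_{\tau+1}\le T-\tau$, we also have $P_{\tau+1}\ge-|q_{\tau+1}|\ge-\sqrt{T-\tau}-A$. Hence
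\begin{equation}\label{eq:tele}
\sum_{t=1}^\tau(u-w_t)g_t\le\sqrt{T-\tau}+A+43\sum_{t=1}^\tau\omega_t .
\end{equation}

\emph{The sum of $z_t^2/a_t$.} Since $\ell'(a)\ge-2/a$, we have $H'(a)\ge\ell(a)-2>0$. On $[a_t,a_{t+1}]$ this gives $H'\ge\ell(a_t)-3\ge\ell(a_t)/4$. So $H(a_{t+1})-H(a_t)\ge z_t^2/(4a_t)$, and
\[
\sum_{t\le\tau}\frac{z_t^2}{a_t}\le4H(A).
\]

\emph{The sum of $a_t/W_t^2$.} For $t\le\tau$,
\[
\frac{a_t}{h_t+a_t^2}\le\min\Big\{\frac1{\sqrt{h_t}},\frac A{h_t}\Big\}\le\frac2{\sqrt{h_t}+h_t/A}.
\]
Each positive integer occurs at most twice among $h_1,\dots,h_T$. Thus
\[
\sum_{t\le\tau}\frac{a_t}{W_t^2}\le\int_0^T\frac{4\,dh}{\sqrt h+h/A}=8A\ln\Big(1+\frac{\sqrt T}A\Big)\le4H(A).
\]
As $A\le H(A)$, the right side of \eqref{eq:tele} is at most $\sqrt{T-\tau}+345H(A)$.

\emph{Bounding $H(A)$.} If $A\le\alpha$, then $H(A)\le H(\alpha)$ and we are done. Suppose $A>\alpha\ge16$. Since $a_{t+1}+a_t\le3a_t$ and $\ell$ is decreasing,
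\[
\sum_{t\le\tau}z_t^2=\sum_{t\le\tau}(a_{t+1}-a_t)a_t\ell(a_t)\ge\frac{A^2-64}3\,\ell(A)\ge\frac\alpha4H(A).
\]
The update formula for the sample variance gives
\[
\sum_{t\le\tau}\frac{t-1}t\,z_t^2=\sum_{t\le\tau}(w_t-\mu_{\tau+1})^2\le\sum_{t\le\tau}(w_t-\theta)^2 .
\]
Because $z_1=0$, this implies $\sum_{t\le\tau}z_t^2\le2\sum_{t\le\tau}(w_t-\theta)^2$. Hence $H(A)\le\frac8\alpha\sum_{t\le\tau}(w_t-\theta)^2$, and the lemma follows from $8\cdot345=C_0$.
\end{proof}

\subsection{Theoretical Guarantees of Algorithm~\ref{alg:main}}
\begin{proof}[Proof of Lemma~\ref{lem:master}]
Condition on the past and on the distribution chosen for round $t$. This determines whether $t\le\tau$, and in that case it also determines $\lv_t$. The action $\xv_t$ has a Lagrangian value at least that of every fixed $\xv$. So, for $t\le\tau$, the conditional mean of $f_t(\xv_t)-\ip{\lv_t}{\gv_t}$ is at least $d_t(\lv_t)=V_t(\bv_t)+D_t(\lv_t)$. Using $V_t\le1$ for the rounds after $\tau$, we get
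\begin{equation}\label{eq:primal}
\E[\Reg]\le\E\Big[T-\tau-\sum_{t\le\tau}\ip{\lv_t}{\gv_t}-\sum_{t\le\tau}D_t(\lv_t)\Big].
\end{equation}

If $\tau=T$, let $\uv=\boldsymbol0$. Otherwise the algorithm has spent more than $B-1$ of some resource $i$, so
\[
\sum_{t\le\tau}\gv_t[i]>\sum_{t>\tau}\bv_t[i]-1\ge\rmin(T-\tau)-1 .
\]
In that case let $\uv$ be $\Lambda$ times the $i$-th unit vector. In both cases
\[
\sum_{t\le\tau}\ip{\uv}{\gv_t}\ge2(T-\tau)-\Lambda .
\]
Lemma~\ref{lem:olo} holds on every path. Apply it to each resource $j$ with $u=\uv[j]/\Lambda$ and $\theta=\tv[j]/\Lambda$, multiply by $\Lambda$, and sum:
\[
\sum_{t\le\tau}\ip{\uv-\lv_t}{\gv_t}\le m\Lambda\sqrt{T-\tau}+C_0m\Lambda H(\alpha)+\frac{C_0}{\Lambda\alpha}\sum_{t\le\tau}\|\lv_t-\tv\|^2 .
\]
Substitute the last two displays into \eqref{eq:primal}. The lemma follows because $\Lambda\ge2$ and
\[
\Lambda+m\Lambda\sqrt{T-\tau}-(T-\tau)\le\Lambda+m^2\Lambda^2/4\le m^2\Lambda^2 .\qedhere
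\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm spends only when every remaining budget is at least $1$, so it is feasible.

For the first bound we may assume $m\Lambda\le\sqrt T$, since $\Reg\le T$. Apply Lemma~\ref{lem:master} with $\alpha=16\sqrt T$, using $\|\lv_t-\tv\|^2\le m\Lambda^2$ and $D_t\ge0$. Every term is $O(m\Lambda\sqrt T)$.

For the second bound, each $\kappa$-regular round satisfies
\[
\|\lv_t-\tv\|^2\le2\|\lv_t-\tv_t\|^2+2\|\tv_t-\tv\|^2\le\frac2\kappa\big(D_t(\lv_t)+D_t(\tv)\big).
\]
Summing and using \eqref{eq:gap},
\begin{equation}\label{eq:var}
\sum_{t\le\tau}\|\lv_t-\tv\|^2\le\frac2\kappa\Big(G+\sum_{t\le\tau}D_t(\lv_t)\Big).
\end{equation}
Let $\alpha\ge C_0/\kappa$. Since $\Lambda\ge2$, substituting \eqref{eq:var} into Lemma~\ref{lem:master} leaves $\sum_tD_t(\lv_t)$ with a nonpositive coefficient. Hence
\[
\E[\Reg]\le m^2\Lambda^2+C_0m\Lambda H(\alpha)+\frac{C_0G}{\kappa\alpha}.
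\]
We have $H(C_0/\kappa)=O(\ln(e\kappa^2T)/\kappa)$, which settles the case $G=0$.

For $G>0$, let $L\coloneqq\ln(e\kappa T/G)\ge1$, $\alpha'\coloneqq\sqrt{G/(\kappa L)}$ and $\alpha\coloneqq\max\{C_0/\kappa,\alpha'\}$. Then $\ell(\alpha')=4+\ln(1+L\kappa T/G)=O(L)$, so $H(\alpha')=O(\sqrt{GL/\kappa})$. Also $G/(\kappa\alpha)\le\sqrt{GL/\kappa}$. Thus $H(\alpha)$ and $G/(\kappa\alpha)$ are both $O(\Psi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:irregular}]
Use $\|\lv_t-\tv\|^2\le m\Lambda^2$ in the irregular rounds. Then \eqref{eq:var} holds with $G'$ in place of $G$, and the rest of the previous proof is unchanged.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
\begin{lemma}\label{lem:dual}
We have $D_t\ge0$ on $\mathbb R^m_{\ge0}$, and there are $\tv_t,\tv\in[0,\Lambda]^m$ satisfying \eqref{eq:gap}.
\end{lemma}
\begin{proof}
Weak duality gives $d_t(\lv)\ge V_t(\bv_t)$ and $\sum_td_t(\lv)\ge\OPTS$ for all $\lv\ge0$.

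The function $V_t$ is concave, nondecreasing and finite on $\mathbb R^m_{\ge0}$. It therefore has a supergradient $\tv_t\ge0$ at the interior point $\bv_t$. For every $\xv$,
\[
\bar f_t(\xv)\le V_t(\bar c_t(\xv))\le V_t(\bv_t)+\ip{\tv_t}{\bar c_t(\xv)-\bv_t},
\]
so $d_t(\tv_t)=V_t(\bv_t)$. The void action gives $\rmin\|\tv_t\|_1\le\ip{\tv_t}{\bv_t}\le d_t(\tv_t)\le1$.

The same argument, applied to $\OPTS$ as a function of the total budget vector, gives $\tv\ge0$ with $\sum_td_t(\tv)=\OPTS$ and $\|\tv\|_1\le T/B\le1/\rmin$. Subtracting $\OPTD$ yields \eqref{eq:gap}.
\end{proof}

\end{document}
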